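# Data-dependent generalization bounds for interdependent data without the chromatic number

Claude

*Autonomous unpublished manuscript*

## Abstract

Usunier, Amini and Gallinari bounded the generalization error of classifiers whose training examples are built from shared independent inputs. Their bound pays for dependence through a fractional chromatic number $\chi$. If each input enters at most $k$ examples and each example uses at most $r$ inputs, $\chi$ can be of order $kr$. We extend their data-dependent bound, for arbitrary bounded classes, to covers whose parts are not independent. This replaces $\chi$ by $O(k\min\{k,\ln 2r\})$, and we prove that this order is optimal for all $k$ and $r$.

## 1 Introduction

Ranking systems often learn from lists of items drawn from a common pool, and classifiers on networks learn from overlapping neighbourhoods. In both cases the inputs may be independent while the $N$ training examples are not. One would still like to bound the error by a quantity computed on the training set.

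Usunier, Amini and Gallinari [14, Theorem 4] obtained such a bound by splitting the training set into independent parts, following Janson [6]. Their effective sample size is $N/\chi$, where $\chi$ is the fractional chromatic number of the dependency graph. The same parameter governs the later PAC-Bayes [11] and localized [10, 13] bounds, the Rademacher bounds in the survey [17], and, in its integral form, recent inequalities for incomplete U-statistics [7]. The concentration inequalities of [16] allow parts that induce forests. These decompositions give no convergence when every two examples share an input.

For a single sum, more is known. Finner's inequality [3] and the read-$k$ bound of [4] replace $\chi$ by the largest number $k$ of examples using one input. The closest learning result is that of Wang, Guo and Ramon [15], who combine such inequalities with uniform covering numbers. Those are not data-dependent, and they can be infinite for classes of small Rademacher complexity.

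We remove the independence requirement from the bound of [14] (Theorem 5). Suppose that, on the observed sample, the Rademacher complexity of every $m$ examples is at most $M/\sqrt m$. If each example uses at most $r$ inputs, the order of the bound changes from

$$\Big(M+\sqrt{\ln(2/\delta)}\Big)\sqrt{\frac{\chi}{N}}\qquad\text{to}\qquad\Big(M+\sqrt{\ln(1/\delta)}\Big)\sqrt{\frac{k\min\{k,\ln 2r\}}{N}} .$$

Since $\chi$ can be of order $kr$, the worst-case cost of dependence drops from linear to logarithmic in $r$. We also prove a matching lower bound.

Section 2 sets up the problem. Section 3 gives the entropy tools and an optimal form of the concentration inequality of [14]. Section 4 proves the main theorem, and Section 5 derives explicit bounds and their optimality.

## 2 Formal framework

The input $S=(s_p)_{p=1}^n$ has independent coordinates in standard Borel spaces, and its law is denoted by $\mu$. A fixed measurable map $\varphi$ produces the examples $z_1(S),\dots,z_N(S)$. Example $i$ depends only on the inputs in a nonempty set $[i]\subset\{1,\dots,n\}$, and we say that it *reads* them. The *degree* and the *rank* are

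$$k=\max_p|\{i:p\in[i]\}|,\qquad r=\max_i|[i]|,$$

and we put $\tau=\min\{k,\lceil\ln 2r\rceil\}$.

**Definition 1** (Covers with overlap). *A cover is a finite family $\mathcal C=(C_j,w_j)_j$, with $C_j\subset\{1,\dots,N\}$ and $w_j>0$, such that $\sum_{j:i\in C_j}w_j=1$ for all $i$. For an integer $T\ge1$, it has overlap at most $T$ if no input is read by more than $T$ members of any one $C_j$. With $U_j=\bigcup_{i\in C_j}[i]$, its weight and its load are*

$$W=\sum_jw_j,\qquad \omega=\max_p\sum_{j:p\in U_j}w_j\le W.$$

Covers are chosen without looking at $S$. Those of overlap one are the proper covers of [6, 14], and $\chi$ is their least weight. Every proper cover has load exactly $k$. Together with greedy colouring, this gives $k\le\chi\le r(k-1)+1$.

**Examples** In bipartite ranking with fixed labels, $r=2$ and $\chi=k$, so we only gain constants. The situation changes when $r$ grows. For $k\ge2$, take $r+1$ groups of $\lfloor k/2\rfloor$ examples, and one input for each pair of groups, read by both groups. The degree is at most $k$, the rank is $r$, and $\chi=N\ge kr/3$. Similarly, if the examples are the lines of a projective plane and the inputs its points, then $\chi=N$ while $k=r\le\sqrt N+1$. Examples of both kinds appear in [15].

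**Notations** Throughout, $\mathcal Q$ is a nonempty countable class of measurable functions with values in $[0,1]$, and $0<\delta<1$. We write

$$\lambda(q,S)=\frac1N\sum_{i=1}^Nq(z_i(S)),\qquad\lambda(q)=\mathbb E_S\lambda(q,S).$$

With independent uniform signs $\sigma_i$, let

$$\rho(C,S)=\mathbb E_\sigma\sup_{q\in\mathcal Q}\sum_{i\in C}\sigma_iq(z_i(S)),\qquad M(S)=\max_{C\neq\emptyset}\frac{2\rho(C,S)}{\sqrt{|C|}}.$$

Both quantities depend only on the values of $\mathcal Q$ on the observed examples.

## 3 An optimal concentration inequality

We bound the probability of an event by conditioning on it and measuring the resulting relative entropy. This is Marton's method [9], and [4] combines such conditioning with Shearer's lemma [2] for read-$k$ sums.

Let $\mu(\mathcal E)>0$, $\nu=\mu(\cdot\mid\mathcal E)$, $X\sim\nu$ and $L=\ln(1/\mu(\mathcal E))$. For sets of inputs $A$ and $G$, write $\nu_A,\mu_A$ for the marginals and put

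$$D(A)=\mathrm{KL}(\nu_A\|\mu_A),\qquad D(G\mid A)=D(A\cup G)-D(A).$$

Thus $D(\emptyset)=0$ and $D(\{1,\dots,n\})=L$. The following facts are standard.

**Lemma 2.**

1. *If $G\cap A=\emptyset$, then $D(G\mid A)=\mathbb E\,\mathrm{KL}\big(\nu_G(\cdot\mid X_A)\,\|\,\mu_G\big)\ge0$.*
2. *If also $B\subset A$, then $D(G\mid A)-D(G\mid B)=\mathbb E\,\mathrm{KL}\big(\nu_G(\cdot\mid X_A)\,\|\,\nu_G(\cdot\mid X_B)\big)\ge0$.*
3. *Let $A\subset A'$, $G_l\subset A'\setminus A$ and $c_l\ge0$, with $\sum_{l:p\in G_l}c_l\le c$ for all $p$. Then $\sum_lc_lD(G_l\mid A)\le c\,(D(A')-D(A))$.*

*Proof.* Points 1 and 2 are the chain rule, since $\mu$ is a product measure. For point 3, list $A'\setminus A$ as $p_1,p_2,\dots$ and let $d_a=D(\{p_a\}\mid A\cup\{p_1,\dots,p_{a-1}\})\ge0$. Adding the elements of $G_l$ in this order and using point 2 gives $D(G_l\mid A)\le\sum_{a:p_a\in G_l}d_a$. Multiply by $c_l$ and sum. □

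We use Pinsker's inequality in the form $|\mathbb E_Pg-\mathbb E_{P'}g|\le\beta\sqrt{\mathrm{KL}(P\|P')/2}$, for $g$ with values in an interval of length $\beta$.

**Theorem 3.** *Let $\mathcal C$ be a proper cover and $f=\sum_jw_jf_j((z_i)_{i\in C_j})$, where each $f_j$ is measurable and changes by at most $\beta_i>0$ when $z_i$ alone changes. Put*

$$V=\min\Big\{\sum_i\frac{\beta_i^2}{\alpha_i}\ :\ \alpha_i>0,\ \sum_{i:p\in[i]}\alpha_i\le1\text{ for all }p\Big\}.$$

*Then, for all $\epsilon>0$,*

$$\mathbb P(f-\mathbb Ef\ge\epsilon)\le\exp(-2\epsilon^2/V).\tag{1}$$

*For any given sets $[i]$ and numbers $\beta_i$, the statement becomes false if $V$ is replaced by a positive number smaller than $V/(2\pi)$.*

Theorem 2 of [14] has $\chi\sum_i\beta_i^2$ in place of $V$, and the choice $\alpha_i=1/k$ shows that $V\le k\sum_i\beta_i^2$. For sums, (1) follows from [3, 15].

*Proof.* Let $\alpha$ attain the minimum, and let $\mathcal E$ be the event in (1), which we may assume has positive probability. Fix $j$. List $C_j$ as $i_1,\dots,i_m$ in nonincreasing order of $\alpha_i$, and put

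$$G_{ja}=[i_1]\cup\dots\cup[i_a],\qquad\Delta_{j,i_a}=D(G_{ja})-D(G_{j,a-1}).$$

Let $F_a$ be obtained from $f_j$ by integrating the inputs outside $G_{ja}$ against $\mu$. With the inputs in $G_{j,a-1}$ fixed, $F_a$ has oscillation at most $\beta_{i_a}$ and $\mu$-mean $F_{a-1}$. Lemma 2 and the inequalities of Pinsker and Jensen give $\mathbb E_\nu(F_a-F_{a-1})\le\beta_{i_a}\sqrt{\Delta_{j,i_a}/2}$. Summing and applying Cauchy–Schwarz,

$$\epsilon\le\mathbb E_\nu f-\mathbb E_\mu f\le\Big(\frac V2\sum_jw_j\sum_{i\in C_j}\alpha_i\Delta_{j,i}\Big)^{1/2}.$$

With the convention $\alpha_{i_{m+1}}=0$, the inner sum equals $\sum_a(\alpha_{i_a}-\alpha_{i_{a+1}})D(G_{ja})$. Over all $j$ and $a$, the sets containing $p$ receive total weight $\sum_{i:p\in[i]}\alpha_i\le1$. By point 3 of Lemma 2, the double sum is at most $L$. This proves (1).

For optimality, the Karush–Kuhn–Tucker conditions give $c_p\ge0$ such that $\sum_{p\in[i]}c_p=\beta_i^2/\alpha_i^2$, and $c_p=0$ unless the constraint at $p$ is tight. Hence $\sum_pc_p=V$. Take

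$$s_p\sim\mathcal N(0,c_p),\qquad z_i=\operatorname{sign}\Big(\sum_{p\in[i]}s_p\Big),\qquad f=\frac12\sum_i\beta_iz_i.$$

Then $\mathbb E[f\sum_ps_p]=\frac12\sqrt{2/\pi}\sum_i\beta_i^2/\alpha_i=V/\sqrt{2\pi}$, so $\mathbb Ef^2\ge V/(2\pi)$ by Cauchy–Schwarz. Since $f$ is symmetric, (1) with $V'$ in place of $V$ implies $\mathbb Ef^2\le\int_0^\infty4\epsilon e^{-2\epsilon^2/V'}d\epsilon=V'$. □

Using Theorem 3 in the proof of [14, Theorem 4] replaces $\chi$ by $k$ in both of its confidence terms. The complexity term still involves a proper cover, and improving it requires a different argument.

## 4 The fractional Rademacher complexity with overlaps

We keep the formula of [14] and allow any cover in it.

**Definition 4.** *The empirical fractional Rademacher complexity of $\mathcal Q$ for a cover $\mathcal C$ is*

$$R^*(\mathcal Q,S,\mathcal C)=\frac2N\sum_jw_j\,\rho(C_j,S).$$

For a proper cover of weight $\chi$, [14, Theorem 4] states that with probability at least $1-\delta$, all $q\in\mathcal Q$ satisfy

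$$\lambda(q)-\lambda(q,S)\le R^*(\mathcal Q,S,\mathcal C)+3\sqrt{\frac{\chi\ln(2/\delta)}{2N}}.\tag{2}$$

Our main result is the following.

**Theorem 5.** *Let $\mathcal C$ be a cover with overlap at most $T$ and load $\omega$. With probability at least $1-\delta$, all $q\in\mathcal Q$ satisfy*

$$\lambda(q)-\lambda(q,S)\le T\,R^*(\mathcal Q,S,\mathcal C)+T\sqrt{\frac{\omega\ln(1/\delta)}{N}}.\tag{3}$$

For the cover used in (2), we have $T=1$ and $\omega=k\le\chi$. So (3) is strictly smaller than (2) for every $\varphi$, $\mathcal Q$, $S$ and $\delta$. The main gain comes from taking $T>1$, which allows much larger parts.

*Proof.* Let $\mathcal E$ be the event that (3) fails for some $q$. Assume $\mu(\mathcal E)>0$ and use the notation of Section 3. For $x\in\mathcal E$, let $q_x$ be the first function, in an enumeration of $\mathcal Q$, for which (3) fails.

*Step 1: resampling inside $\mathcal E$.* For a set $A$ of inputs, let $Y^A$ agree with $X$ on $A$. Given $X$, draw its other coordinates afresh from $\nu(\cdot\mid X_A)$. Then $Y^A\sim\nu$ for every $A$. With $S'\sim\mu$ independent of $X$, define

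$$h_i(A)=\mathbb E\,q_X(z_i(Y^A)),\qquad m_i=\mathbb E\,q_X(z_i(S')),\qquad g_i=m_i-\mathbb E\,q_X(z_i(X)).$$

Thus $\sum_ig_i=N\,\mathbb E[\lambda(q_X)-\lambda(q_X,X)]$.

Fix a part $C$ of the cover and let $U=\bigcup_{i\in C}[i]$. For $\sigma\in\{\pm1\}^C$ and $0\le t\le T$, put

$$P_t(\sigma)=\big\{p\in U:\ |\{i\in C:p\in[i],\ \sigma_i=+1\}|\ge t\big\}.$$

These sets decrease with $t$, and $P_0=U$. For each fixed $\sigma$, the sample $Y^{P_t(\sigma)}$ has law $\nu$. Bounding the contribution of $q_X$ by the supremum over $\mathcal Q$, and then averaging over $\sigma$, gives

$$-\mathbb E_\sigma\sum_{i\in C}\sigma_ih_i(P_t(\sigma))\le\mathbb E\,\rho(C,X).\tag{4}$$

*Step 2: linking consecutive levels.* Fix $i\in C$ and all signs other than $\sigma_i$. Let $A_t$ and $B_t$ be the values of $P_t$ for $\sigma_i=-1$ and $\sigma_i=+1$ respectively. For $1\le t\le T$,

$$B_t=A_t\cup(A_{t-1}\cap[i]).\tag{5}$$

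In particular $B_1=A_1\cup[i]$, so $h_i(B_1)=\mathbb E\,q_X(z_i(X))$. Therefore

$$g_i=\sum_{t=1}^T\big[h_i(A_t)-h_i(B_t)\big]+\sum_{t=1}^{T-1}\big[h_i(B_{t+1})-h_i(A_t)\big]+\big[m_i-h_i(A_T)\big].\tag{6}$$

Let $1\le t<T$. By (5), $B_{t+1}\subset A_t$, and these two sets have the same intersection with $[i]$. Put $G=[i]\setminus A_t$. Given $X$, the quantities $h_i(A_t)$ and $h_i(B_{t+1})$ integrate the same $[0,1]$-valued function of the inputs in $G$, against $\nu_G(\cdot\mid X_{A_t})$ and $\nu_G(\cdot\mid X_{B_{t+1}})$ respectively. By Pinsker, Jensen and point 2 of Lemma 2, they differ by at most $\sqrt{I_t/2}$, where

$$I_t=D(A_t\cup[i])-D(A_t)-D(A_{t+1}\cup[i])+D(B_{t+1})\ge0.$$

Here we used $B_{t+1}\cup G=A_{t+1}\cup[i]$.

An input in $[i]$ has at most $T-1$ other readers in $C$, so $A_T\cap[i]=\emptyset$. In the same way, point 1 of Lemma 2 bounds the last bracket of (6) by $\sqrt{I_T/2}$, where

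$$I_T=D(A_T\cup[i])-D(A_T).$$

The terms $D(A_t\cup[i])$ telescope, and $A_1\cup[i]=B_1$. Hence

$$e_i(\sigma):=\sum_{t=1}^TI_t=\sum_{t=1}^T\big[D(B_t)-D(A_t)\big].\tag{7}$$

Average (6) over the signs. Since $\mathbb E_\sigma[h_i(A_t)-h_i(B_t)]=-2\mathbb E_\sigma\sigma_ih_i(P_t(\sigma))$, Cauchy–Schwarz yields

$$g_i\le-2\sum_{t=1}^T\mathbb E_\sigma\sigma_ih_i(P_t(\sigma))+\sqrt{\tfrac T2\,\mathbb E_\sigma e_i}.\tag{8}$$

*Step 3: summing the entropy costs.* The quantity $e_i$ does not depend on $\sigma_i$, so $\mathbb E_\sigma e_i=2\mathbb E_\sigma[e_i\mathbf 1_{\sigma_i=-1}]$. When $\sigma_i=-1$ we have $A_t=P_t$, and by (5) the $t$-th term on the right of (7) is

$$D\big([i]\cap(P_{t-1}\setminus P_t)\,\big|\,P_t\big).$$

Each input lies in at most $T$ of the sets $[i]$ with $i\in C$. Applying point 3 of Lemma 2 for each $\sigma$ and $t$,

$$\sum_{i\in C}\mathbb E_\sigma e_i\le2T\,\mathbb E_\sigma\sum_{t=1}^T\big[D(P_{t-1})-D(P_t)\big]\le2T\,D(U).\tag{9}$$

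Now sum (8) over $C$, and use (4), (9) and Cauchy–Schwarz:

$$\sum_{i\in C}g_i\le2T\,\mathbb E\,\rho(C,X)+T\sqrt{|C|\,D(U)}.\tag{10}$$

*Step 4: summing over the cover.* We have $\sum_jw_j|C_j|=N$, and point 3 of Lemma 2 gives $\sum_jw_jD(U_j)\le\omega L$. Multiply (10) for $C_j$ by $w_j/N$, sum over $j$, and apply Cauchy–Schwarz once more:

$$\mathbb E\big[\lambda(q_X)-\lambda(q_X,X)-T\,R^*(\mathcal Q,X,\mathcal C)\big]\le T\sqrt{\omega L/N}.$$

By the choice of $q_X$, the left side exceeds $T\sqrt{\omega\ln(1/\delta)/N}$. Thus $L>\ln(1/\delta)$, that is, $\mu(\mathcal E)<\delta$. □

*Remark 6.* The proof of (2) uses independence within a part both to exchange examples with a ghost sample and to concentrate suprema around their means. The argument above does neither. Every resampled input stays in $\mathcal E$, so the empirical complexity is never compared with its expectation under $\mu$.

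**Properties of the complexity**

For the second point below, the examples are $z_i=(x_i,y_i)$ with $y_i\in\{\pm1\}$. Let $K$ be a measurable kernel whose reproducing kernel Hilbert space is separable, let $\mathcal H_{K,\Lambda}$ be the ball of radius $\Lambda$ in that space, and let $\psi(u)=\min(1,\max(0,1-u))$.

**Theorem 7.**

1. *For every cover of weight $W$, $R^*(\mathcal Q,S,\mathcal C)\le M(S)\sqrt{W/N}$.*
2. *If $\mathcal Q$ consists of functions $(x,y)\mapsto\psi(yh(x))$ with $h\in\mathcal H_{K,\Lambda}$, then*
$$R^*(\mathcal Q,S,\mathcal C)\le\frac{2\Lambda\sqrt W}{N}\Big(\sum_iK(x_i,x_i)\Big)^{1/2}.$$
3. *There is a cover $\mathcal C$, depending only on the sets $[i]$, with overlap at most $\tau$ and weight at most $16k/\tau$. It satisfies*
$$\tau R^*(\mathcal Q,S,\mathcal C)\le\frac{30k}{N}\,\mathbb E_J\,\rho(J,S),$$
*where $J$ contains each example independently with probability $\theta=\tau/(e^2k)$.*

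The first two points are the calculations of [14, Theorem 6], which do not use independence. Random subsampling is also used to lower the degree in [12], for a single sum.

*Proof.* Point 1 follows from $\sum_jw_j\sqrt{|C_j|}\le\sqrt{WN}$.

For point 2, the contraction inequality [5, Theorem 7] says that composing each coordinate with a 1-Lipschitz function does not increase $\rho$. Hence $\rho(C,S)\le\Lambda(\sum_{i\in C}K(x_i,x_i))^{1/2}$, as in [1], and Cauchy–Schwarz concludes.

For point 3, draw $J$ and discard every $i\in J$ that reads an input with at least $\tau$ other readers in $J$. No input has more than $\tau$ readers among the survivors. Given $i\in J$, the probability of discarding $i$ is at most $r\binom{k-1}{\tau}\theta^\tau$. This is zero if $\tau=k$. Otherwise it is at most

$$r(ek\theta/\tau)^\tau=re^{-\tau}\le1/2.$$

So $i$ survives with some probability $\pi_i\ge\theta/2$. Keep each survivor independently with probability $\theta/(2\pi_i)$. The resulting set $J'\subset J$ contains each example with probability exactly $\theta/2$.

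Give each possible value $C$ of $J'$ the weight $(2/\theta)\mathbb P(J'=C)$. This is a cover with overlap at most $\tau$ and weight $2/\theta=2e^2k/\tau\le16k/\tau$. Jensen's inequality gives $\rho(J',S)\le\rho(J,S)$, so $\tau R^*\le(4e^2k/N)\,\mathbb E_J\rho(J,S)$, and $4e^2<30$. □

## 5 Data-dependent bounds and their optimality

We can now state bounds that require no colouring. The learner needs to know only $k$ and $r$.

**Theorem 8.** *With probability at least $1-\delta$, all $q\in\mathcal Q$ satisfy both*

$$\lambda(q)-\lambda(q,S)\le\frac{30k}N\,\mathbb E_J\,\rho(J,S)+4\sqrt{\frac{k\tau\ln(1/\delta)}N}\tag{11}$$

*and*

$$\lambda(q)-\lambda(q,S)\le4\Big(M(S)+\sqrt{\ln(1/\delta)}\Big)\sqrt{\frac{k\tau}N}.\tag{12}$$

*In the kernel setting, with probability at least $1-\delta$, all $h\in\mathcal H_{K,\Lambda}$ satisfy*

$$\mathbb E_S\frac1N\sum_i\mathbf 1_{y_ih(x_i)\le0}\le\frac1N\sum_i\psi(y_ih(x_i))+\frac{8\Lambda\sqrt{k\tau}}N\sqrt{\sum_iK(x_i,x_i)}+4\sqrt{\frac{k\tau\ln(1/\delta)}N}.$$

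*Proof.* Apply Theorem 5 with $T=\tau$ to the cover in point 3 of Theorem 7. For this cover, $\tau\sqrt\omega\le\tau\sqrt W\le4\sqrt{k\tau}$. Points 3 and 1 then give (11) and (12). For the margin bound, use point 2 on a countable dense subset of $\mathcal H_{K,\Lambda}$. Extend the resulting bound on the $\psi$-risk to the whole ball by dominated convergence, and use $\mathbf 1_{u\le0}\le\psi(u)$. □

For instance, take $N$ lists of $r$ items from a pool of $n$, with every item used equally often. Then $k/N=r/n$, and (12) has order $\sqrt{r\ln(2r)/n}$ for every such design, at fixed $M$ and $\delta$. The bound (2) guarantees only $\sqrt{r^2/n}$. On a projective plane, (2) exceeds $1$, whereas (12) has order $N^{-1/4}\sqrt{\ln N}$.

A single sum pays only $k$ for dependence, so one may ask whether $\tau$ is needed. It is.

**Theorem 9.** *Fix integers $k,r\ge1$ and let $\tau=\min\{k,\lceil\ln2r\rceil\}$. Let $\gamma,c\ge0$ be such that, for every problem of degree at most $k$ and rank at most $r$, and every finite $\mathcal Q$, the inequality*

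$$\sup_{q\in\mathcal Q}\big[\lambda(q)-\lambda(q,S)\big]\le(M(S)+c)\sqrt{\gamma/N}$$

*holds with positive probability. Then $\gamma\ge k\tau/256$.*

Together with (12), this places the best replacement for $\chi$, as a function of $k$ and $r$, between $k\tau/256$ and $16k\tau$.

*Proof.* We build a class that fits every sample but whose observed values vary slowly along an expander. Put

$$d=\min\{k,\,1+\lfloor\log_{12}r\rfloor\},\qquad b=\lfloor k/d\rfloor.$$

Then $bd\ge k/2$. Also $\tau\le4d$, because $2r<24^{1+\lfloor\log_{12}r\rfloor}$ and $24<e^4$.

By [8], there are 6-regular graphs on arbitrarily many vertices whose second largest adjacency eigenvalue is at most $2\sqrt5$. Take one with $m$ vertices. If a real vector $(u_v)$ with mean $\bar u$ changes by at most $1/d$ along each of the $3m$ edges, then

$$\sum_v(u_v-\bar u)^2\le\frac{3m}{(6-2\sqrt5)d^2}\le\frac{2m}{d^2}.\tag{13}$$

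*The data.* The inputs are indexed by the walks with $d$ vertices, repetitions allowed, and are uniform on $\{1,\dots,2r\}$. Let $[v]$ be the set of these walks that visit $v$. For each vertex $v$, take $b$ copies of the example $(v,S_{[v]})$. Then $N=bm$, the degree is at most $bd\le k$, and the rank is at most $d\,6^{d-1}\le12^{d-1}\le r$.

*The class.* Let $P$ be a set of inputs. Call a walk *covered* if some single member of $P$ visits all its vertices. Let $\ell_v(P)$ be the largest $\ell\in\{1,\dots,d\}$ such that every walk with $\ell$ vertices starting at $v$ is covered, or $0$ if there is no such $\ell$.

This number depends only on $P\cap[v]$. It equals $0$ when $P\cap[v]=\emptyset$, and $d$ when $P\supset[v]$. If $v'$ is adjacent to $v$, then prefixing $v$ to a walk from $v'$ shows that $\ell_{v'}(P)\ge\ell_v(P)-1$. So $\ell_v(P)$ changes by at most $1$ along an edge.

For every possible input vector $a$, define

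$$q_a(v,S_{[v]})=1-\frac1d\,\ell_v(\{p:s_p=a_p\}),$$

and let $\mathcal Q$ consist of these functions.

*The deviation is large.* For fixed $a$ and $v$, with probability at least $1/2$ no input in $[v]$ agrees with $a$. Hence $\lambda(q_a)\ge1/2$. On the other hand, $\lambda(q_S,S)=0$. The supremum in the statement is therefore at least $1/2$ for every $S$.

*The observed complexity is small.* For all $S$ and $a$, the vector $u_v=q_a(v,S_{[v]})$ satisfies (13), and $0\le\bar u\le1$. Given a set $C$ of examples, let $\xi_v$ be the sum of the signs of the copies of $v$ in $C$. Then

$$\sum_v\xi_vu_v\le\Big|\sum_v\xi_v\Big|+\frac{\sqrt{2m}}d\Big(\sum_v\xi_v^2\Big)^{1/2}.$$

Both $(\sum_v\xi_v)^2$ and $\sum_v\xi_v^2$ have mean $|C|$. It follows that $M(S)\le2+\sqrt{8m}/d$ for every $S$.

The hypothesis now gives

$$\frac12\le\Big(c+2+\frac{\sqrt{8m}}d\Big)\sqrt{\frac\gamma{bm}}.$$

Letting $m\to\infty$, we obtain $\gamma\ge bd^2/32\ge kd/64\ge k\tau/256$. □

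The same construction shows that the factor $T$ in front of $R^*$ in (3) has the right order. Take $k=d=T$ and the cover with a single part. Then $R^*\le\sqrt8/T+o(1)$ as $m\to\infty$, the confidence term tends to zero, and the deviation stays at least $1/2$. So that factor cannot be lowered to $T/6$.

## 6 Conclusion

The data-dependent bound of [14] does not need independent parts. Allowing a logarithmic overlap replaces the fractional chromatic number by $O(k\min\{k,\ln2r\})$, and this order is optimal for every degree and rank. The lower bound concerns the complexity measured on the observed sample. We have not determined whether the factor $\tau$ is also needed in the term containing $\ln(1/\delta)$.
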